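\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\mathsf T}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\title{Repairing actuator schedules of invertible time-invariant systems
by short time shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a real time-invariant linear system in which every actuator is used
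once. A graph of maximum degree $\Delta$ lists the pairs that may not act at
the same time. If the state matrix is invertible, we prove that every
terminally controllable schedule can be made conflict-free by moving each
actuator by $O(\Delta\log 2\Delta)$ slots, with the horizon extended
accordingly. The bound depends neither on the dimension $d$ nor on the system,
and no exchange condition is needed. The volume reachable with unit input
energy decreases by a factor of at most $28^d$. The size of the shifts is
optimal up to the logarithm, and the statement fails for singular and for
time-varying systems. Shifts may change the tail reachability spaces. For an
arbitrary state matrix, we show that a schedule preserving these spaces can be
replaced by a conflict-free one that also preserves them, provided that the
smallest positive controllability index is at least a sufficiently large
constant times $\Delta$. Both results come from a determinant inequality for
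sparse lists of slots, whose proof uses the higher-rank Kadison--Singer
theorem.
\end{abstract}

\section{Introduction}

A one-use schedule activates each of the $d$ actuators of a $d$-dimensional
linear system exactly once. It has no redundancy: the system is controllable
only if the $d$ resulting terminal directions form a basis. Suppose that a
graph $H$ of maximum degree $\Delta\geq1$ forbids certain pairs of actuators
from acting together. Moving one actuator to another slot may destroy the
basis, and restoring the basis may create new conflicts. We ask how far the
actuators have to move before all conflicts disappear, and how much of the
reachable set is lost.

K\k{e}dzierski and Kraso\'n \cite{KKbases} studied the one-use schedules that
preserve all tail reachability spaces, which they call compatible.
In \cite{KKrepair} they remove conflicts from such schedules by exchanges.
Their theorem assumes that, in every compatible schedule, every actuator has
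more than $(2\Delta-1)\rho-2\Delta$ exchange partners, where $\rho$ is the
largest slot size. This is a restriction on the system. For example, if the
input matrix consists of $N$ copies of $\rho$ independent columns and all $N$
slots have size $\rho$, it requires $N$ to be of order $\Delta\rho$.
They name bounds on control energy as a topic for further work.

Schedules that may use an actuator repeatedly are treated in \cite{BJT,SOJ},
and the Kadison--Singer theorem is applied to them in \cite{SOJ}. A theorem of
Aharoni and Berger \cite{AB} selects a conflict-free basis from $2\Delta$
disjoint bases. Applied to shifted copies of a schedule, it may use one
actuator several times and omit another. For one-use schedules with an
invertible state matrix, the Cayley--Hamilton theorem allows the actuators to
be moved one at a time, with shifts of order $\Delta d$. We know of no earlier
bound that is independent of $d$, even for $\Delta=1$.

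The nearest combinatorial problem is to divide a union of $n$ bases into
exactly $n$ conflict-free bases. For copies of a single basis, Alon
\cite{Alon} showed that $n$ of order $\Delta$ suffices. H\"orsch, Kaiser and
Kriesell \cite{HKK} conjecture that the division exists for every matroid when
$H$ consists of disjoint cliques of size less than $n$. The covering results in
\cite{AB,AMPSZ,HKK} allow additional parts.

Our main result, Theorem~\ref{thm:shift}, applies to every real time-invariant
system with an invertible state matrix. This includes every sampled
continuous-time linear time-invariant system. Any terminally controllable
one-use schedule can be repaired by shifts of size $O(\Delta\log2\Delta)$, if
the horizon is extended by the same amount at both ends. The geometric mean of
the semiaxes of the unit-energy reachable ellipsoid drops by a factor of at
most $28$, however badly the state matrix is conditioned. The theorem is an
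existence statement. We also give a simple randomized procedure that finds a
controllable conflict-free schedule with shifts $O(\Delta\log 2d\Delta)$.

Shifts need not preserve the tail spaces. As a second application,
Theorem~\ref{thm:tail} repairs a compatible schedule within the original
horizon and keeps it compatible. It allows any state matrix, but requires all
positive controllability indices to be at least a constant times $\Delta$.
Section~\ref{sec:limits} shows that shifts of order $\Delta$ can be necessary,
and that the main result needs both invertibility and time invariance.

We first discard most of the possible shifts, so that the remaining ones have
no conflicts but still approximate a certain quadratic form. The central step
shows that such an approximation, with a fixed relative error, forces the
exact rank conditions for a basis. It does so in a quantitative form, which
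gives the volume bound.

\section{Schedules and the reachable volume}

We use the model of \cite{KKbases,KKrepair}. Let
\[
 x_k=Ax_{k-1}+Gu_k,\qquad k=1,\ldots,N,
\]
with $A\in\R^{d\times d}$ and $G=[g_1,\ldots,g_d]\in\R^{d\times d}$. Write
$[n]=\{1,\ldots,n\}$ and $E=[d]$. A schedule $\tau:E\to[N]$ allows component
$i$ of the input to be nonzero only in slot $\tau(i)$. Put
\begin{equation}\label{eq:terminal}
 B(\tau)=[A^{N-\tau(1)}g_1,\ldots,A^{N-\tau(d)}g_d],\qquad
 \vol(\tau)=|\det B(\tau)|.
\end{equation}
The states reachable from $0$ with $\sum_k|u_k|^2\leq1$ form the image of the
unit ball under $B(\tau)$. Thus $\vol(\tau)$ is the normalized volume of this
ellipsoid, and its square is the determinant of the scheduled controllability
Gramian. The schedule is \emph{terminally controllable} if $\vol(\tau)>0$.
Given a simple graph $H$ on $E$, it is \emph{conflict-free} if
$\tau(i)\ne\tau(j)$ for every edge $\{i,j\}$. We call a vertex set of a graph
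\emph{stable} if it contains no edge.

\paragraph{Shifted schedules}
If $A$ is invertible, we use \eqref{eq:terminal} for every map $\tau:E\to\Z$.
A map with values in $\{1-q,\ldots,N+q\}$ is an ordinary schedule on that
longer horizon, with terminal matrix $A^qB(\tau)$. The factor $A^q$ is common
to all schedules on the longer horizon. It therefore cancels when we compare
the volumes of the original and the repaired schedule there.

\paragraph{Compatible schedules}
Let $W_k=\Col[A^{N-k}G\mid\cdots\mid G]$, $W_{N+1}=0$, and
$r_k=\dim(W_k/W_{k+1})$. Suppose that $W_1=\R^d$. A schedule with slots
$I_k=\tau^{-1}(k)$ is \emph{compatible} if, for each $k$, the vectors
$A^{N-k}g_i$ with $i\in I_k$ give a basis of $W_k/W_{k+1}$. Equivalently, the
terminal directions of slots $k,\ldots,N$ form a basis of the tail space $W_k$
for every $k$. Put $\rho=\max_kr_k$. The positive controllability indices of
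$(A,G)$ are the numbers $|\{k:r_k\geq j\}|$ for $j\in[\rho]$. The smallest is
\begin{equation}\label{eq:nu}
 \nu=|\{k:r_k=\rho\}|.
\end{equation}

\paragraph{Three known results}
Matrix norms are operator norms, and $\preceq$ is the semidefinite order.
\begin{enumerate}
\item[(K)] Let $M_\omega$ be finitely many positive semidefinite matrices of
rank at most $h$ and norm at most $1$, with
$\sum_\omega M_\omega\preceq\Lambda\,\Id$. Then there are signs
$\sigma_\omega$ with
$\|\sum_\omega\sigma_\omega M_\omega\|\leq5\sqrt{\Lambda\log_2(2h)}$.
This higher-rank extension of the theorem of Marcus, Spielman and Srivastava
\cite{MSS} is due to Kathuria \cite{Kathuria} and to Song and Yue \cite{SY}.
The stated form is \cite[Theorem~1]{Bansal}, applied to
$M_\omega/\sqrt\Lambda$.
\item[(F)] Let $w_a$ be $nd$ vectors in $\R^d$, any $d$ of which are linearly
independent. Then there is an invertible $\Phi$ such that the unit vectors
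$v_a=\Phi w_a/|\Phi w_a|$ satisfy $\sum_av_av_a^\T=n\,\Id$
\cite{Barthe,Forster}.
\item[(G)] Let $K_1,\ldots,K_D$ be positive semidefinite $D\times D$ matrices
with $\det(\sum_ix_iK_i)\geq\gamma\prod_ix_i$ for all positive $x_i$. Then the
coefficient of $x_1\cdots x_D$ in this determinant is at least
$\gamma D!/D^D$ \cite{Gurvits}.
\end{enumerate}

\section{Conflict-free lists}\label{sec:lists}

This section does not involve the system. Fix positive integers $n$, $h$ and
$\Delta$. Put $\delta=2^{-9}$, and let $p$ be the largest power of $1/2$ with
$p\Delta\leq\delta$. Set
\begin{equation}\label{eq:m}
 m=pn,\qquad\text{so that}\qquad m\geq2^{-10}n/\Delta.
\end{equation}

\subsection{A selection without conflicts}

We apply (K) repeatedly. Repeated halving of this kind appears in
\cite{NOU,Bownik}. Here we also follow the total weight of the surviving
conflicts, using the vertex partition of Lov\'asz \cite{Lovasz}.

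\begin{lemma}\label{lem:select}
There is an absolute constant $C_0$ with the following property. Let $\Gamma$
be a simple graph of maximum degree at most $\Delta$ on a finite set $\Omega$.
Let $M_\omega$, $\omega\in\Omega$, be positive semidefinite matrices of rank at
most $h$ and norm at most $1$. Write $S(U)=\sum_{\omega\in U}M_\omega$. If
$S(\Omega)\preceq n\,\Id$ and $n\geq C_0\Delta\log_2(2h)$, then some stable set
$U\subseteq\Omega$ satisfies
\begin{equation}\label{eq:select}
 \|S(U)-pS(\Omega)\|\leq m/8.
\end{equation}
\end{lemma}

\begin{proof}
For $U\subseteq\Omega$, let $\deg_U$ denote the degree in the subgraph induced
by $U$, and put
\[
 \Psi(U)=\sum_{\omega\in U}\deg_U(\omega)M_\omega .
\]
Each edge $\{\omega,\omega'\}$ inside $U$ contributes $M_\omega+M_{\omega'}$.
Write $p=2^{-J}$. We construct sets $\Omega=U_J\supseteq\cdots\supseteq U_0$
and estimate
\[
 s_j=\frac{\|2^{-j}S(U_j)-pS(\Omega)\|}{m},\qquad
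 \psi_j=\frac{\|\Psi(U_j)\|}{4^j\delta m}.
\]
Initially $s_J=0$ and $\psi_J\leq p\Delta/\delta\leq1$.

Let $j\geq1$, and assume that $s_j\leq1$ and $\psi_j\leq12$. In particular,
$\|S(U_j)\|\leq2^{j+1}m$. Put $D=2^jj^2$ and $K=4j^2$. Remove from $U_j$ the
vertices with $\deg_{U_j}>D$, and call the remaining set $U'$. Then
\begin{equation}\label{eq:prune}
 \|S(U_j)-S(U')\|\leq\|\Psi(U_j)\|/D\leq12\cdot2^j\delta m/j^2.
\end{equation}
Divide $U'$ into $K$ classes, with as few edges inside the classes as possible.
Each vertex has at most a fraction $1/K$ of its neighbors in $U'$ in its own
class, since otherwise we could move it to a better class. Hence the edges
inside classes contribute at most $\Psi(U_j)/K$ in the semidefinite order.

Give each $\omega\in U'$ the weight $x_\omega=1/2$, and consider
\[
 S_x=\sum_{\omega\in U'}x_\omega M_\omega,\qquad
 \Psi_x=\sum_{\{\omega,\omega'\}}x_\omega x_{\omega'}(M_\omega+M_{\omega'}).
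\]
The second sum runs over the edges between different classes. We round the
weights one class at a time. For $\omega$ in the current class, let $Q_\omega$
be the sum of $x_{\omega'}(M_\omega+M_{\omega'})$ over its neighbors $\omega'$
in the other classes, using the current weights. This matrix has norm at most
$2D$ and rank at most $(D+1)h$. The sum of the $Q_\omega$ over the class is at
most $\Psi(U_j)$. Thus the block diagonal matrices
$M_\omega\oplus Q_\omega/(2D)$ have norm at most $1$ and rank at most $(D+2)h$,
and their sum has norm at most $2^{j+1}m$. By (K), they have a signed sum of
norm at most
\[
 \eta_j=5\sqrt{2^{j+1}m\log_2(2(D+2)h)}.
\]
With these signs, set $x_\omega=(1+\sigma_\omega)/2$ on the class. Then $S_x$
changes by $\frac12\sum\sigma_\omega M_\omega$, and $\Psi_x$ changes by
$\frac12\sum\sigma_\omega Q_\omega$. The changes have norms at most $\eta_j/2$
and $D\eta_j$.

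After all classes are rounded, let $U_{j-1}$ be the set of vertices of weight
one. We obtain
\[
 \|S(U_{j-1})-\tfrac12S(U')\|\leq\tfrac12K\eta_j,\qquad
 \|\Psi(U_{j-1})\|\leq\Bigl(\frac14+\frac1K\Bigr)\|\Psi(U_j)\|+KD\eta_j.
\]
Put $\varepsilon_j=16j^42^{-j}\eta_j/(\delta m)$. Together with
\eqref{eq:prune}, these bounds give
\[
 s_{j-1}\leq s_j+\delta(12j^{-2}+\varepsilon_j),\qquad
 \psi_{j-1}\leq(1+j^{-2})\psi_j+\varepsilon_j.
\]
The number $\varepsilon_j$ is at most an absolute constant times
$j^{9/2}2^{-j/2}\sqrt{\log_2(2h)/m}$. By \eqref{eq:m}, we have
$\sum_{j\geq1}\varepsilon_j\leq1$ if $C_0$ is large enough. Iterating from $J$
then gives
\[
 \psi_{j-1}\leq2e^{\pi^2/6}<12,\qquad
 s_{j-1}\leq(2\pi^2+1)\delta<21\delta.
\]
So the two assumptions remain valid, and the construction reaches $U_0$.

Let $U$ consist of the vertices of $U_0$ with no neighbor in $U_0$. It is
stable, and $\|S(U_0)-S(U)\|\leq\|\Psi(U_0)\|\leq12\delta m$. The left side of
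\eqref{eq:select} is therefore at most $33\delta m<m/8$.
\end{proof}

\subsection{A bound for subspaces}

Let $\calA$ be a set of $nd$ indices. We regard $\calA\times[n]$ as a table
with rows $a\in\calA$ and columns $k\in[n]$. An \emph{$h$-labeling} is a map
$\lambda:\calA\times[n]\to\Omega$ that uses each label at most $h$ times, and
never twice in a row or twice in a column. A set $U\subseteq\Omega$ determines
the lists
\[
 L(a)=\{k:\lambda(a,k)\in U\}.
\]

In this subsection, $v_a$, $a\in\calA$, are unit vectors in $\R^d$ with
\begin{equation}\label{eq:frame}
 \sum_av_av_a^\T=n\,\Id.
\end{equation}
For functions $f,g$ on the table, put
\[
 \langle f,g\rangle_0=\frac1n\sum_a\sum_{k=1}^nf(a,k)\cdot g(a,k),\qquad
 \langle f,g\rangle_L=\frac1m\sum_a\sum_{k\in L(a)}f(a,k)\cdot g(a,k).
\]
We call the lists \emph{balanced} if
\begin{equation}\label{eq:balanced}
 \bigl|\|f\|_L^2-\|f\|_0^2\bigr|\leq\tfrac14\|f\|_0^2
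\end{equation}
for every function of the form $f(a,k)=\alpha_a-y_k^\T v_a$, where
$\alpha_a\in\R$ and $y_k\in\R^d$. Taking $f$ to be the indicator of one row
shows that balanced lists satisfy
\begin{equation}\label{eq:size}
 \tfrac34m\leq|L(a)|\leq\tfrac54m.
\end{equation}

Collect the parameters into $z=((\alpha_a),(y_k))\in\R^{2nd}$. Define
symmetric matrices $M_\omega$ by
\begin{equation}\label{eq:M}
 z^\T M_\omega z=\frac12\sum_{\lambda(a,k)=\omega}(\alpha_a-y_k^\T v_a)^2.
\end{equation}

\begin{lemma}\label{lem:balanced}
For an $h$-labeling, the matrices \eqref{eq:M} are orthogonal projections of
rank at most $h$, and $S(\Omega)\preceq n\,\Id$. If $U$ satisfies
\eqref{eq:select}, then its lists are balanced.
\end{lemma}

\begin{proof}
The linear form $z\mapsto\alpha_a-y_k^\T v_a$ has squared norm $2$. Two cells
with the same label lie in different rows and different columns, so their
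forms are orthogonal. This proves the first claim. By \eqref{eq:frame},
\[
 z^\T S(\Omega)z\leq\sum_{a,k}\bigl(\alpha_a^2+(y_k^\T v_a)^2\bigr)=n|z|^2.
\]

Let $\bar y$ be the mean of the $y_k$. Subtracting $\bar y$ from each $y_k$,
and $\bar y^\T v_a$ from each $\alpha_a$, does not change $f$. We may therefore
assume that $\sum_ky_k=0$. The cross terms in $\|f\|_0^2$ then vanish, and
$\|f\|_0^2=|z|^2$. Finally,
\[
 \|f\|_L^2-\|f\|_0^2=\frac2m\,z^\T\bigl(S(U)-pS(\Omega)\bigr)z,
\]
so \eqref{eq:select} implies \eqref{eq:balanced}.
\end{proof}

The next lemma is the central step. Although \eqref{eq:balanced} allows a
relative error of $1/4$, the number $1$ in the minimum below is exact. This is
what allows a schedule with no spare actuators.

\begin{lemma}[Subspace inequality]\label{lem:subspace}
Suppose that the lists are balanced. For any orthogonal projections
$R_1,\ldots,R_n$ on $\R^d$,
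\begin{equation}\label{eq:subspace}
 \sum_{k=1}^n\tr R_k\leq\sum_{a\in\calA}\min\{1,40\beta_a\},
 \qquad\text{where}\quad
 \beta_a=\frac1m\sum_{k\in L(a)}|R_kv_a|^2.
\end{equation}
\end{lemma}

\begin{proof}
By summing over coordinates, \eqref{eq:balanced} extends to the space of
$\R^d$-valued functions $\alpha_a-Y_kv_a$, with $\alpha_a\in\R^d$ and
$Y_k\in\R^{d\times d}$. The difference of the two inner products is a symmetric
bilinear form. Hence any $f,g$ in this space satisfy
\begin{equation}\label{eq:bilinear}
 |\langle f,g\rangle_L-\langle f,g\rangle_0|\leq\tfrac14\|f\|_0\|g\|_0.
\end{equation}

Let $\calB=\{a:40\beta_a<1\}$, and put
\[
 P=\frac1n\sum_{a\in\calB}v_av_a^\T,\qquad R=\frac1n\sum_kR_k.
\]
Both matrices lie between $0$ and $\Id$. Define the nonnegative numbers
\[
 \varphi_+=n\tr(PR),\qquad
 \varphi_-=n\tr\bigl((\Id-P)(\Id-R)\bigr).
\]
Since $|\calA|=nd$, we have
$\varphi_+-\varphi_-=\sum_k\tr R_k-|\calA\setminus\calB|$. Thus
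\eqref{eq:subspace} is equivalent to
\begin{equation}\label{eq:goal}
 \varphi_+-\varphi_-\leq40\sum_{a\in\calB}\beta_a.
\end{equation}
We may assume that $\varphi_+>\varphi_-$.

We use three functions from the space above:
\[
 f(a,k)=\mathbf1_{\calB}(a)v_a-(\Id-R_k)v_a,\quad
 f_1(a,k)=\mathbf1_{\calB}(a)Rv_a,\quad
 f_2(a,k)=R_kPv_a.
\]
For $a\in\calB$, we have $f(a,k)=R_kv_a$. For $a\notin\calB$, the vector
$f(a,k)$ lies in the kernel of $R_k$, so
\begin{equation}\label{eq:orth}
 f(a,k)\cdot f_1(a,k)=f(a,k)\cdot f_2(a,k)=0\qquad(a\notin\calB).
\end{equation}
Summing over the table and using \eqref{eq:frame} gives
\begin{gather*}
 \|f\|_0^2=\varphi_++\varphi_-,\\
 \langle f,f_1\rangle_0=\|f_1\|_0^2=n\tr(PR^2),\qquad
 \langle f,f_2\rangle_0=\|f_2\|_0^2=n\tr(P^2R).
\end{gather*}

We show that one of $f_1,f_2$ is large. For $x,y\in[0,1]$,
\[
 xy^2+x^2y\geq xy-\tfrac14(1-x)(1-y).
\]
This is clear if $x+y\geq1$. Otherwise it follows from $xy\leq1/4$ and
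$1-x-y\leq(1-x)(1-y)$. Choose orthonormal eigenbases of $P$ and $R$. Apply the
inequality to each pair of eigenvalues, multiply by the squared inner product
of the two eigenvectors, and sum. The result is
\[
 \|f_1\|_0^2+\|f_2\|_0^2\geq\varphi_+-\tfrac14\varphi_-
 \geq\tfrac38(\varphi_++\varphi_-).
\]
The last step uses $\varphi_+>\varphi_-$. Hence some $g\in\{f_1,f_2\}$ has
$\|g\|_0\geq\frac{\sqrt3}{4}\|f\|_0>0$.

By \eqref{eq:orth}, only rows in $\calB$ contribute to $\langle f,g\rangle_L$.
The bound \eqref{eq:bilinear} and the Cauchy--Schwarz inequality give
\[
 \|g\|_0^2-\tfrac14\|f\|_0\|g\|_0\leq\langle f,g\rangle_L
 \leq\Bigl(\sum_{a\in\calB}\beta_a\Bigr)^{1/2}\frac{\sqrt5}{2}\,\|g\|_0.
\]
After dividing by $\|g\|_0$ and squaring, we obtain
\[
 \sum_{a\in\calB}\beta_a\geq\frac{(\sqrt3-1)^2}{20}\|f\|_0^2
 \geq\frac{\varphi_++\varphi_-}{40}.
\]
This proves \eqref{eq:goal}.
\end{proof}

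\subsection{A bound for determinants}

We now allow arbitrary bases. The inequality below is of Brascamp--Lieb type.
Subspace conditions are known to decide whether such an inequality holds with
some constant \cite{BCCT}. Lemma~\ref{lem:subspace} gives a universal constant
per vector.

\begin{proposition}[Conflict-free lists]\label{prop:lists}
Let $B_1,\ldots,B_n$ be invertible real $d\times d$ matrices, and let $w_a$,
$a\in\calA$, be their $nd$ columns. Let $\lambda$ be an $h$-labeling, and let
$\Gamma$ be a simple graph on $\Omega$ of maximum degree at most $\Delta$.
If $n\geq C_0\Delta\log_2(2h)$, there is a stable set $U$ whose lists have size
at most $5m/4$ and satisfy
\begin{equation}\label{eq:BL}
 \prod_{a\in\calA}\ \sum_{k\in L(a)}w_a^\T X_kw_a
 \geq\Bigl(\frac{m}{40e}\Bigr)^{nd}\prod_{k=1}^n(\det B_k)^2\det X_k
\end{equation}
for all positive definite $d\times d$ matrices $X_1,\ldots,X_n$.
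\end{proposition}

\begin{proof}
First suppose that any $d$ of the $w_a$ are linearly independent. Take $\Phi$
and $v_a$ from (F). Lemmas~\ref{lem:select} and~\ref{lem:balanced} give a
stable set with balanced lists, and \eqref{eq:size} bounds their sizes. Put
\[
 X_k'=(\Phi^{-1})^\T X_k\Phi^{-1},\qquad
 \theta_a=\frac1m\sum_{k\in L(a)}v_a^\T X_k'v_a>0.
\]
For $t>0$, let $R_k(t)$ project onto the eigenspaces of $X_k'$ with eigenvalue
greater than $t$. Then $tR_k(t)\preceq X_k'$, so Lemma~\ref{lem:subspace} gives
\[
 \sum_k\tr R_k(t)\leq\sum_a\min\{1,40\theta_a/t\}.
\]
Choose $t_0>0$ below all eigenvalues of the $X_k'$ and all the numbers
$40\theta_a$. Integrating against $dt/t$ over $[t_0,\infty)$ gives
\[
 \sum_k\log\det X_k'-nd\log t_0\leq\sum_a\log(40e\theta_a)-nd\log t_0.
\]
Thus $\prod_a\theta_a\geq(40e)^{-nd}(\det\Phi)^{-2n}\prod_k\det X_k$. The left
side of \eqref{eq:BL} equals $\prod_am\theta_a|\Phi w_a|^2$. By Hadamard's
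inequality,
\[
 \prod_a|\Phi w_a|^2\geq(\det\Phi)^{2n}\prod_k(\det B_k)^2.
\]
These bounds together give \eqref{eq:BL}.

In general, approximate the $w_a$ by a sequence of families in which any $d$
vectors are linearly independent. There are finitely many sets $U$, so one of
them works for a whole subsequence. For this $U$ and any fixed $X_k$,
inequality \eqref{eq:BL} passes to the limit.
\end{proof}

To choose one vector from each list, we use the argument of Nikolov and Singh
\cite{NS}. We include its short proof.

\begin{lemma}\label{lem:round}
Let $Z_1,\ldots,Z_D$ be families of vectors in $\R^D$, each with at most $\mu$
members, and let $\gamma>0$. Suppose that
$\prod_i\sum_{z\in Z_i}z^\T Xz\geq\gamma\det X$ for every positive definite
$X$. Then some choice $z_i\in Z_i$ satisfies
$\det[z_1,\ldots,z_D]^2\geq\gamma(e\mu)^{-D}$.
\end{lemma}

\begin{proof}
Let $K_i=\sum_{z\in Z_i}zz^\T$. For positive $x_i$ and $\varepsilon$, take
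$X=(\sum_ix_iK_i+\varepsilon\,\Id)^{-1}$. Then $\sum_ix_i\tr(XK_i)\leq D$, and
hence $\prod_ix_i\tr(XK_i)\leq1$. The hypothesis gives
$\det X^{-1}\geq\gamma\prod_ix_i$. Let $\varepsilon$ tend to zero and apply
(G). The coefficient of $x_1\cdots x_D$ in $\det(\sum_ix_iK_i)$ is at least
$\gamma e^{-D}$. By the Cauchy--Binet formula, it is the sum of
$\det[z_1,\ldots,z_D]^2$ over at most $\mu^D$ choices.
\end{proof}

\section{Shift repair}

We call $(i,t)\in E\times\Z$ an \emph{option}. It represents moving actuator
$i$ earlier by $t$ slots, which multiplies its terminal direction by $A^t$.
The theorem allows any conflict graph of bounded degree on the options.

\begin{theorem}[Shift repair]\label{thm:shift}
There is an absolute constant $C_1$ with the following property. Let $A$ and
$B=[b_1,\ldots,b_d]$ be invertible real $d\times d$ matrices. Let $\Gamma$ be a
simple graph on $E\times\Z$ of maximum degree at most $\Delta$, where
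$\Delta\geq1$. Then there are integers $t_1,\ldots,t_d$ such that the options
$(i,t_i)$ form a stable set,
\[
 |t_i|\leq C_1\Delta\log_2(2\Delta)\quad\text{for all }i,
\]
and
\begin{equation}\label{eq:main}
 \bigl|\det[A^{t_1}b_1,\ldots,A^{t_d}b_d]\bigr|\geq28^{-d}\,|\det B|.
\end{equation}
\end{theorem}

\begin{proof}
Put $n=\lfloor C_1\Delta\log_2(2\Delta)\rfloor$. Then
$\log_2(2n)\leq(2+\log_2(2C_1))\log_2(2\Delta)$. Hence
$n\geq C_0\Delta\log_2(2n)$ if $C_1$ is large enough.

We apply Proposition~\ref{prop:lists} to the $n$ shifted bases $B_s=A^sB$.
Take
\[
 \calA=E\times[n],\qquad w_{(i,s)}=A^sb_i,\qquad
 \lambda\bigl((i,s),k\bigr)=(i,s-k).
\]
The label set $\Omega$ consists of the options with $|t|<n$, and it carries the
subgraph induced by $\Gamma$. A label and a row determine the column, and a
label and a column determine the row. Thus $\lambda$ is an $n$-labeling. Let
$U$ be the stable set given by the proposition.

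Let $Z_i$ be the family of vectors $A^tb_i$ with $(i,t)\in U$. Every option
$(i,t)\in\Omega$ with $t\leq0$ occurs in row $(i,1)$, and every one with
$t\geq0$ occurs in row $(i,n)$. Therefore $Z_i$ has at most $5m/2$ members.

Given a positive definite $X$, put $X_k=(A^{-k})^\T XA^{-k}$. Then
\[
 (\det B_k)^2\det X_k=(\det B)^2\det X,\qquad
 w_{(i,s)}^\T X_kw_{(i,s)}=(A^{s-k}b_i)^\T X(A^{s-k}b_i).
\]
The powers of $\det A$ have canceled in the first identity. By the second, for
each of the $n$ values of $s$, the factor of row $(i,s)$ in \eqref{eq:BL} is at
most $\sum_{z\in Z_i}z^\T Xz$. Taking $n$th roots gives
\[
 \prod_{i=1}^d\sum_{z\in Z_i}z^\T Xz
 \geq\Bigl(\frac m{40e}\Bigr)^d(\det B)^2\det X.
\]
Apply Lemma~\ref{lem:round} with $\mu=5m/2$. It gives options $(i,t_i)\in U$
whose squared determinant is at least $(100e^2)^{-d}(\det B)^2$. Since
$10e<28$, this proves \eqref{eq:main}. The chosen options form a stable set
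because they lie in $U$.
\end{proof}

\begin{corollary}[Repair of one-use schedules]\label{cor:shift}
Let $A$ be invertible, let $\tau$ be terminally controllable, and let $H$ have
maximum degree $\Delta\geq1$. There is a conflict-free $\tau':E\to\Z$ with
\[
 \max_i|\tau'(i)-\tau(i)|\leq C_1\Delta\log_2(2\Delta),\qquad
 \vol(\tau')\geq28^{-d}\vol(\tau).
\]
In particular, the conflicts increase the shortest horizon of a terminally
controllable one-use schedule by at most $2C_1\Delta\log_2(2\Delta)$.
\end{corollary}

\begin{proof}
Take $B=B(\tau)$. Join the options $(i,t)$ and $(j,t')$ when $\{i,j\}$ is an
edge of $H$ and $\tau(i)-t=\tau(j)-t'$. Each option has at most $\Delta$
neighbors. Apply Theorem~\ref{thm:shift} and put $\tau'(i)=\tau(i)-t_i$.
\end{proof}

The same argument keeps conflicting actuators at least $\ell$ slots apart, with
$(2\ell-1)\Delta$ in place of $\Delta$.

\paragraph{Repair procedure}
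Keep each option $(i,t)$ with $|t|<n$ independently with probability $p$, where
$p$ is as in Section~\ref{sec:lists}. Then discard every kept option that has a
kept neighbor in $\Gamma$. From the remaining options, choose one for each
actuator so that the vectors $A^tb_i$ are linearly independent. The last step is
a matroid intersection problem \cite{Edmonds}. For rational $A$ and $B$, it
takes time polynomial in $n$ and the size of the data.

\begin{proposition}[Random lists]\label{prop:random}
In the setting of Theorem~\ref{thm:shift}, suppose that
$n\geq2^{24}\Delta\log(4nd)$. With probability at least $1/2$, the remaining
options contain a choice satisfying \eqref{eq:main}. In particular, the
procedure then finds a basis.
\end{proposition}

\begin{proof}
Use the table from the proof of Theorem~\ref{thm:shift}. That proof needs only
a stable set whose lists have size at most $5m/4$ and satisfy \eqref{eq:BL}.
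There are finitely many families of subsets of $\Omega$. So the limit argument
in Proposition~\ref{prop:lists} also preserves a lower bound on the probability
of these two properties. We may thus assume that (F) applies, and it suffices
to prove \eqref{eq:select} for the matrices \eqref{eq:M} with probability at
least $1/2$.

Put $\ell=\log(4nd)$, so that $m\geq2^{14}\ell$. Let $Y$ be a sum of
independent positive semidefinite matrices of order $2nd$ and norm at most
$b$, with $\|\Ex Y\|\leq\Lambda$. The matrix Bernstein inequality
\cite[Theorem~6.1.1]{Tropp} gives
\begin{equation}\label{eq:bernstein}
 \Ex\|Y-\Ex Y\|\leq\sqrt{2b\Lambda\ell}+b\ell/3,
 \qquad\text{and hence}\qquad \Ex\|Y\|\leq2\Lambda+b\ell.
\end{equation}
Before any option is discarded, the expected error in \eqref{eq:select} is
therefore at most $\sqrt{2m\ell}+\ell/3$.

For $\Omega'\subseteq\Omega$, let $Y(\Omega')$ be the sum of $M_\omega$ over
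the kept options in $\Omega'$ that have a kept neighbor outside $\Omega'$.
Condition on the choices outside $\Omega'$. The summands are then independent,
and the conditional mean is at most
\[
 p\sum_{\omega'\notin\Omega'\text{ kept}}\ \ 
 \sum_{\omega\text{ adjacent to }\omega'}M_\omega.
\]
Apply \eqref{eq:bernstein} first conditionally with $b=1$, and then to this
double sum with $b=\Delta$ and $\Lambda=p\Delta n$. We get
\[
 \Ex\|Y(\Omega')\|\leq2p(2p\Delta n+\Delta\ell)+\ell
 \leq4\delta m+(1+2\delta)\ell.
\]
A discarded option contributes to $Y(\Omega')$ for at least a quarter of all
sets $\Omega'$. So the sum of the discarded matrices is at most four times the
average of $Y(\Omega')$. The total expected error is at most
$\sqrt{2m\ell}+16\delta m+5\ell\leq m/16$. Markov's inequality completes the
proof.
\end{proof}

The hypothesis holds for some $n=O(\Delta\log2d\Delta)$. The particular basis
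returned by matroid intersection need not satisfy \eqref{eq:main}.

\section{Repair with fixed tail spaces}

Compatibility cannot always be kept. If $A=G=\Id$, a compatible schedule puts
all actuators in the last slot, however long the horizon is. In this example
$\nu=1$. We show that repair is possible when the index $\nu$ in \eqref{eq:nu}
is large compared with $\Delta$. The first step treats slots of equal size.

\begin{lemma}\label{lem:equal}
Let $B_1,\ldots,B_n$ be invertible real $\rho\times\rho$ matrices. Suppose that
their $n\rho$ columns are the vertices of a simple graph of maximum degree at
most $\Delta$, where $\Delta\geq1$ and $n\geq C_0\Delta$. Then the columns can
be divided into stable bases $B_1',\ldots,B_n'$ with
\[
 \prod_k|\det B_k'|\geq20^{-n\rho}\prod_k|\det B_k|.
\]
\end{lemma}

\begin{proof}
Use Proposition~\ref{prop:lists} in dimension $\rho$. Give every cell its own
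label, so that $h=1$. Join $(a,k)$ to $(a',k)$ whenever $a$ and $a'$ are
adjacent. For each $k\in L(a)$, place a copy of $w_a$ in the $k$th summand of
$(\R^\rho)^n$, and let $Z_a$ be the family of these copies.

A positive definite matrix $X$ on this space, with diagonal blocks $X_k$,
satisfies $\det X\leq\prod_k\det X_k$. By \eqref{eq:BL},
Lemma~\ref{lem:round} applies with
\[
 D=n\rho,\qquad \mu=\tfrac54m,\qquad
 \gamma=\Bigl(\frac m{40e}\Bigr)^{n\rho}\prod_k(\det B_k)^2.
\]
It selects one copy of every $w_a$, with squared determinant at least
$(50e^2)^{-n\rho}\prod_k(\det B_k)^2$. The copies in summand $k$ must form a
basis $B_k'$. This basis is stable because all its cells lie in $U$. Finally,
$50e^2<20^2$.
\end{proof}

\begin{theorem}[Compatible repair]\label{thm:tail}
Let $A$ be any real $d\times d$ matrix, suppose that $W_1=\R^d$, and let $\tau$
be compatible. Let $H$ have maximum degree $\Delta\geq1$. If
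$\nu\geq C_0\Delta$, there is a conflict-free compatible schedule $\tau'$ on
the same horizon with
\[
 \vol(\tau')\geq800^{-N\rho}\vol(\tau).
\]
If all slots have the same size, the factor can be replaced by $20^{-d}$.
\end{theorem}

\begin{proof}
The map $g\mapsto A^{N-k}g+W_{k+1}$ sends $\Col G$ onto $W_k/W_{k+1}$. In
particular, $\dim\Col G=r_N=\rho$. Identify $\Col G$ with $\R^\rho$, and let
the columns of $Y_k$ be a basis of the kernel of this map. For $J\subseteq E$,
let $G_J$ have the columns $g_i$, $i\in J$. Consider any schedule with slots
$I_k$ of sizes $r_k$. Its terminal matrix is block triangular in a basis
adapted to the spaces $W_k$. Hence its volume is
\begin{equation}\label{eq:product}
 c\prod_{k=1}^N\bigl|\det[\,Y_k\mid G_{I_k}]\bigr|,
\end{equation}
where $c>0$ does not depend on the schedule. The schedule is compatible exactly
when this product is nonzero.

Call slot $k$ \emph{full} if $r_k=\rho$. There are $\nu$ full slots, and $Y_k$
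is empty for each of them. We use two operations. The first applies
Lemma~\ref{lem:equal} to the full slots. It makes them all stable and divides
\eqref{eq:product} by at most $20^{\nu\rho}$.

The second involves a slot $k$ that is not full and a stable full slot $\ell$.
Laplace expansion in the basis $G_{I_\ell}$ gives
\[
 \det[\,Y_k\mid G_{I_k}]\det G_{I_\ell}
 =\sum_{J\subseteq I_\ell,\ |J|=r_k}
 \pm\det[\,Y_k\mid G_J]\det G_{(I_\ell\setminus J)\cup I_k}.
\]
Choose a term of largest absolute value, and exchange $I_k$ with the
corresponding set $J$. This divides \eqref{eq:product} by at most $2^\rho$.
Slot $k$ is now stable, because $J\subseteq I_\ell$.

Apply the first operation. Then pair up to $\nu$ untreated slots that are not
full with distinct full slots, and apply the second operation to each pair.
Repeat, treating $\nu$ slots in each round except possibly the last, and finish
with the first operation. A treated slot is never changed again, so the final
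schedule is conflict-free. The first operation is used
$\lceil N/\nu\rceil\leq2N/\nu$ times, and the second at most $N$ times. The
total loss is at most $20^{2N\rho}2^{N\rho}=800^{N\rho}$. If all slots are
full, a single use of the first operation suffices, and $\nu\rho=d$.
\end{proof}

The condition $\nu\geq C_0\Delta$ can be read from the ranks $r_k$ alone, and it
does not become stronger as $\rho$ grows. It does not contain the exchange
condition of \cite{KKrepair}, which has small explicit constants and can hold
when $\nu$ is small.

\section{Limits of shift repair}\label{sec:limits}

Take $d=\Delta+1$ and $A=G=\Id$, and let $H$ be complete. If all actuators
start in one slot, some actuator must move by at least $\Delta/2$. Hence the
shift bound in Corollary~\ref{cor:shift} is optimal up to a factor
$O(\log2\Delta)$.

The order of the condition in Theorem~\ref{thm:tail} is optimal. Let $A$ be
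nilpotent with two Jordan chains of length $N$, and let $G$ contain $N$ copies
of the first vector of each chain. Compatible schedules exist, and $\nu=N$.
A clique on $N+1$ actuators has maximum degree $\nu$ and cannot be placed in
$N$ slots.

Invertibility cannot be omitted from Corollary~\ref{cor:shift}. If $A=0$ and
$G=\Id$, terminal controllability forces every actuator into the last slot.
Time invariance cannot be omitted either, even when every slot alone gives an
orthonormal basis.

\begin{proposition}[Time-varying systems]\label{prop:varying}
For every $N\geq2$, there are a system $x_k=A_kx_{k-1}+Gu_k$ with horizon $N$
and a graph $H$ of maximum degree one with the following properties. The
matrices $A_k$ and $G$ are permutation matrices, and every constant schedule is
terminally controllable. No conflict-free one-use schedule is terminally
controllable.
\end{proposition}

\begin{proof}
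Identify $[N]$ with the integers modulo $N$. Label both the actuators and the
state coordinates by one symbol $*$ and by the triples $(s,j,a)$, where
$s,a\in\Z/N\Z$ and $j\in\{1,2\}$. The $N$ triples with fixed $(s,j)$ form a
block. For slot $k$, define $\pi_k(s,j,a)=(s,j,a+k)$, except that
\[
 \pi_k(*)=(k,1,k),\qquad \pi_k(k,1,0)=(k,2,k),\qquad \pi_k(k,2,0)=*.
\]
Each $\pi_k$ is a permutation. Let $P_k$ be its matrix. Put $G=P_N$, $A_1=\Id$,
and $A_k=P_NP_k^{-1}P_{k-1}P_N^{-1}$ for $k\geq2$. Then
$A_N\cdots A_{k+1}G=P_k$. So $\tau$ is terminally controllable exactly when
$i\mapsto\pi_{\tau(i)}(i)$ is a bijection. This holds for constant schedules.

Let $H$ join $(s,1,0)$ to $(s,2,0)$ for every $s$. Suppose that $\tau$ is
terminally controllable, and put $k=\tau(*)$. Actuator $*$ occupies a
coordinate in block $(k,1)$. Hence one of the $N$ actuators of this block must
occupy a coordinate outside it. The only possibility is $\tau(k,1,0)=k$, which
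occupies a coordinate in block $(k,2)$. The same count then gives
$\tau(k,2,0)=k$. These two actuators conflict.
\end{proof}

\section{Discussion}

For an invertible time-invariant system, conflicts of bounded degree never
destroy one-use controllability. They cost a number of slots that depends only
on the degree, and a constant factor per dimension in reachable volume.
For any state matrix, a compatible schedule can be repaired with its horizon
and tail spaces unchanged when the smallest positive controllability index is
at least $C_0\Delta$.

The constants $C_0$ and $C_1$ are large, and we have not tried to reduce them.
The logarithm in Theorem~\ref{thm:shift} enters only through (K), because one
option labels up to $n$ cells of the table. We do not know whether shifts of
size $O(\Delta)$ always suffice. Our volume estimates control the determinant
of the Gramian. They leave open whether its smallest eigenvalue, which governs
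the worst-case input energy, can also be controlled. Both repairs may reassign
many actuators at once. We do not know whether the repair in
Theorem~\ref{thm:tail} can always be carried out by compatible single
exchanges.

\end{document}
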